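# How much can spectral gradient updates help? The exact complexity of Adam-type methods on a linear layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis and Drusvyatskiy showed that a spectral step promises more descent than a Euclidean step when the nuclear rank of the gradient exceeds the stable rank of the incoming activations $A$. Their comparison concerns one step and does not cover Adam. We determine the best accuracy attainable in $T$ steps by *any* optimizer that updates each column of the weight matrix from that column's own gradient history. Memory, nonlinearities and schedules are arbitrary, and only the norm of the final weights is restricted. For convex Lipschitz losses $f(WA)$, as the number of output neurons grows, the squared minimax error converges to the value of an explicit convex program in $A$. Subgradient descent with a fixed diagonal step-size matrix attains this value. For nonnegative activations, the resulting slowdown relative to the best matrix method is the effective number of neurons that fire per token. The same formula covers Euclidean, sharded and low-rank-corrected methods, and an analogue for smooth losses is tight up to a numerical constant. For square layers of width $k$ on ReLU random features, we give losses on which spectral gradient descent needs $O(1)$ steps and every Adam-type method needs $\Omega(k/\log k)$.

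## 1 Introduction

Optimizers for deep learning differ in how they move information within a weight matrix. Adam [13] and its relatives update each entry from the history of that entry. Spectral gradient descent (SpecGD [3]) and Muon [11] use the polar factor of the gradient, which couples all entries.

Davis and Drusvyatskiy [6] traced the benefit of this coupling to the activations. Consider a layer $W\in\mathbb R^{m\times k}$ with incoming activations $A\in\mathbb R^{k\times n}$, loss $\mathcal L(W)=f(WA)$ and gradient $G$. The one-step guarantees of SpecGD and gradient descent then have ratio
$$
\frac{\mathrm{nr}(G)}{\mathrm{st}(A)},\qquad\text{where}\qquad \mathrm{nr}(G)=\frac{\|G\|_*^2}{\|G\|_F^2},\qquad \mathrm{st}(A)=\frac{\|A\|_F^2}{\|A\|_{\rm op}^2}.
$$
They showed that nonzero activation means and frequent tokens make $\mathrm{st}(A)$ small. They also cautioned that the comparison is only a heuristic for AdamW. Indeed, a ratio of two one-step guarantees does not rule out that momentum, a schedule, or a better entrywise rule closes the gap. This leads to our question.

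> Given the activations, how much faster is a matrix method than the best possible entrywise method over a whole run?

We answer it exactly in the minimax sense. Let $f$ be convex and $1$-Lipschitz, and compete with the best $W$ of operator norm at most one. Write $B=AA^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_k>0$. Our main result (Theorem 4.2) is that, as $m\to\infty$, the best worst-case error after $T$ gradient evaluations tends to $\sqrt{\Phi_T}$, where
$$
\Phi_T:=\min\Big\{\operatorname{tr}\,(B^{-1}+TD)^{-1}\;:\;D\in\mathcal D,\ \ -\tfrac1TB^{-1}\prec D\preceq B^{-1}\Big\}.\tag{1.1}
$$
Here $\mathcal D$ is the space of matrices $D$ for which the update $W\leftarrow W-GD$ belongs to the class of methods under study. For entrywise methods, $\mathcal D$ consists of the diagonal matrices. Thus no amount of memory or nonlinearity improves on the best fixed diagonal step sizes, even by a constant factor.

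Define also
$$
\Gamma:=\min\{\operatorname{tr}D^{-1}: D\in\mathcal D,\ 0\prec D\preceq B^{-1}\}.\tag{1.2}
$$
Reaching a small error $\varepsilon$ takes about $\Gamma/\varepsilon^2$ steps, compared with $\|A\|_F^2/\varepsilon^2$ for unrestricted methods. We call $\Gamma/\|A\|_F^2$ the *slowdown* of the class. For diagonal $\mathcal D$ we call it the *coactivation number* $\mathrm{co}(A)$. For smooth convex $f$, the minimax error has order $\Gamma/T^2$ (Theorem 5.1).

| Methods | $\mathcal D$ | $\Phi_T$ | Slowdown |
|---|---|---|---|
| Gradient span (GD, momentum, CG) | multiples of $I$ | $\sum_j \lambda_j/(1+T\lambda_j/\lambda_1)$ | $k/\mathrm{st}(A)$ |
| Entrywise or columnwise (Adam, Lion) | diagonal | (1.1) | $\mathrm{co}(A)$ |
| Unrestricted | symmetric | $\operatorname{tr}B/(T+1)$ | $1$ |

The slowdown in the first row is the largest possible value of $\mathrm{nr}(G)/\mathrm{st}(A)$. The ratio of [6] therefore has an exact end-to-end meaning.

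The last row is attained up to a numerical constant by a spectral method that does not know $A$. On the operator-norm ball, projected one-sided Shampoo has regret $O(\operatorname{tr}(\sum_tG_t^\top G_t)^{1/2})$ [1, 27]. Each gradient has the form $G_t=\Psi_tA^\top$ with $\|\Psi_t\|_F\le1$, so this trace is at most $\sqrt T\|A\|_F$.

### 1.1 Which activations favor spectral updates over Adam?

The stable rank does not determine $\mathrm{co}(A)$. Section 6 gives the following picture.

- **Nonnegative activations.** If $A=[a_1,\dots,a_n]$ is entrywise nonnegative, then
$$\mathrm{co}(A)=\frac{\sum_t\|a_t\|_1^2}{\sum_t\|a_t\|_2^2}.$$
This is the effective number of neurons that fire per token. The identity holds for all upstream weights and data, hence throughout training. At Gaussian initialization it is about $k/\pi$ for ReLU and $k/6$ for squared ReLU.
- **Token indicators.** Here $B$ is diagonal, so $\mathrm{co}(A)=1$ however small the stable rank is. This agrees with the observation in [6] that applying Muon to the embedding changes little.
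- **Spikes and heavy tails.** A single delocalized spike gives $\mathrm{co}(A)\asymp k/\mathrm{st}(A)$, but a rank-one correction removes this slowdown. If instead $\lambda_j=1/j$ with random eigenvectors, every fixed rank-$r$ correction leaves a slowdown of order $k/r$, up to logarithmic factors.

### 1.2 Square layers, and the scope of the bounds

The limit $m\to\infty$ serves to identify the sharp constant. Theorem 7.1 treats every $m\ge k$ in the spiked model of [6] with a delocalized spike. It gives losses that plain SpecGD solves in $O(1)$ steps and on which every columnwise method needs $\Omega(k/\log k)$ steps. Every gradient returned for these losses has nuclear rank $O(1)$. The large nuclear rank appears only in their average, so a one-step test can miss an advantage of order $k$.

All our lower bounds concern worst-case $f$ with frozen activations. They cannot hold for the square loss with one spike and a well-conditioned bulk, where alternating two step sizes already converges quickly. They do not cover methods that exchange nonlinear row statistics, such as Adafactor. We also do not claim that Muon is optimal on all Lipschitz losses, since it can fail to converge on them [19].

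### 1.3 Related literature

**Comparisons between particular optimizers.** Ma et al. [14] separate momentum-free Muon from gradient descent and sign descent on two structured problems. Tao et al. [24] separate Muon from SGD in a stochastic model. Naganuma et al. [15] compare one sign step with one spectral step, and note that the analysis of [6] does not determine this comparison. Gonon et al. [8] and Shulgin et al. [23] show that one-step comparisons can misorder whole trajectories. Our lower bounds apply to a full class of nonlinear methods, need no sampling noise, and are tight for each $A$.

**Diagonal preconditioning.** The quantity $\Gamma$ appears in upper bounds for adaptive methods [27]. The closely related $\ell_\infty$ smoothness constant governs sign descent [2]. Cheng, Levy and Duchi [5] study when linear, diagonally rescaled methods are minimax optimal among all methods. We show that they are optimal among all columnwise methods, including when both classes are far from optimal overall.

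**Lower-bound techniques.** Our hard loss is a maximum of linear functions, following Nemirovski and Yudin [16]. Smoothing such functions is standard [9]. The rate in the last row of the table corresponds to the exact Euclidean bound of Drori and Teboulle [7]. Lemma 3.2 adapts the selection-bias argument of Russo and Zou [22], and our exponential offsets recall Kalai and Vempala [12]. Results of a similar spirit are known for Gaussian team decisions [21] and for separable first-order methods in estimation [4]. The new ingredient is a joint law for the gradients, read off from the dual of (1.1), under which they look independent in every column while sharing a large common component.

**Organization.** Section 2 defines the methods and proves the upper bound. Section 3 constructs the hard gradients. Sections 4 and 5 treat Lipschitz and smooth losses. Section 6 evaluates the slowdown, and Section 7 treats square layers.

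## 2 Local methods and fixed step-size matrices

Throughout, $A$ has full row rank, $\kappa=\lambda_1/\lambda_k$, and $T\ge1$. Normalizing factors are absorbed into $A$. Lipschitz and smoothness constants of $f:\mathbb R^{m\times n}\to\mathbb R$ refer to the Frobenius norm. The error of a point is
$$
\mathrm{err}(W):=\Big[\mathcal L(W)-\min_{\|W'\|_{\rm op}\le1}\mathcal L(W')\Big]_+ .
$$

### 2.1 The model

A *layout* is a finite list of subspaces $E_a\subset\mathbb R^k$, with orthogonal projectors $\Pi_a$. Each subspace belongs to a computing unit.

**Definition 2.1 (Local method).** A local method runs for $T$ rounds. In round $t$:

1. Each unit proposes a matrix $W_{t,a}=W_{t,a}\Pi_a$.
2. An oracle returns a subgradient $G_t$ of $\mathcal L$ at $W_t=\sum_aW_{t,a}$, and unit $a$ receives $G_t\Pi_a$.
3. A coordinator, who sees all queries, loss values and subgradients so far, broadcasts $b$ bits.

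A final set of proposals forms the output $\widehat W=\sum_a\widehat W_a$. Each proposal is an arbitrary measurable function of what the unit has received and of a shared random seed. The rules may depend on $A$ and $T$. The method has *radius* $\rho$ if its output is replaced by zero whenever $\sum_a\|\widehat W_a\|_F^2>\rho^2$.

Intermediate queries are unrestricted. The *risk* of a method on a family of losses is the supremum of $\mathbb E\,\mathrm{err}(\widehat W)$ over the losses and their subgradient oracles. To a layout we associate
$$
\mathcal D:=\Big\{\sum_a\Pi_aD_a\Pi_a: D_a\text{ symmetric}\Big\},\qquad \nu:=\Big\|\sum_a\Pi_a\Big\|_{\rm op},
$$
and we always assume $I\in\mathcal D$. There are three main examples.

- **Columnwise methods** have $E_j=\operatorname{span}(e_j)$. Then $\mathcal D$ is the space of diagonal matrices, $\nu=1$, and the radius bounds $\|\widehat W\|_F$. The class contains AdaGrad, AdamW, Lion and every other entrywise rule. Using the broadcast, it also contains gradient clipping, line searches and L-BFGS with finite-precision scalars.
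- **Input-sharded methods** have one unit per block of columns, and $\mathcal D$ is block diagonal. Shardwise SpecGD with a column partition [6, Appendix E] is an example.
- **Rank-$r$ corrections** have $E_j=\operatorname{span}(e_j)+V$ for a fixed $r$-dimensional subspace $V$, which may depend on $A$. Subtracting row means before applying Adam is an example with $r=1$.

We also consider *gradient-span methods*. Their queries and output are arbitrary linear combinations of past subgradients, and the radius bounds $\|\widehat W\|_F$. For them we set $\mathcal D=\mathbb RI$.

### 2.2 The upper bound and its dual certificate

The minima in (1.1) and (1.2) are attained, because the feasible sets are bounded and the objectives blow up at the excluded boundary. The two values are related as follows.

**Lemma 2.2 (Dependence on the horizon).** We have $\ \Gamma/(T+\kappa)\le\Phi_T\le\Gamma/(T+1)$.

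*Proof.* If $D$ is feasible in (1.2), then $B^{-1}+TD\succeq(T+1)D$, which gives the upper bound. If $D$ is feasible in (1.1), set $D'=(\lambda_k^{-1}I+TD)/(T+\kappa)\in\mathcal D$. Since $B^{-1}\preceq\lambda_k^{-1}I\preceq\kappa B^{-1}$,
$$0\prec B^{-1}+TD\preceq(T+\kappa)D'\preceq(T+\kappa)B^{-1}.$$
Hence $D'$ is feasible in (1.2), and $\operatorname{tr}(B^{-1}+TD)^{-1}\ge\Gamma/(T+\kappa)$. ∎

**Proposition 2.3 (Fixed step sizes).** Let $f$ be convex and $1$-Lipschitz. Let $D$ solve (1.1), put $\eta=\sqrt{\Phi_T}$, and define
$$W_1=0,\qquad W_{t+1}=W_t-\eta\,G_tD,\qquad \widehat W=\frac1{T+1}\sum_{t=1}^{T+1}W_t.$$
Then $\mathrm{err}(\widehat W)\le\sqrt{\Phi_T}$ for every $m$.

*Proof.* Put $N=T+1$ and $P=(B^{-1}+TD)^{-1}$. Choose a subgradient $G_N$ at $W_N$, used only in the analysis, and let $\bar G=\frac1N\sum_{t\le N}G_t$. Each $G_t$ equals $\Psi_tA^\top$ with $\|\Psi_t\|_F\le1$, so $\langle G_t,G_tB^{-1}\rangle\le1$. Since $B^{-1}-D\succeq0$, Jensen's inequality gives
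$$\frac1N\sum_t\langle G_t,G_tD\rangle\le1-\langle\bar G,\bar G(B^{-1}-D)\rangle .$$
Therefore
$$
\frac1N\sum_t\langle G_t,W_t\rangle=\frac\eta2\Big[\frac1N\sum_t\langle G_t,G_tD\rangle-N\langle\bar G,\bar GD\rangle\Big]\le\frac\eta2\big[1-\langle\bar G,\bar GP^{-1}\rangle\big].
$$
For $\|W'\|_{\rm op}\le1$ we also have
$$
-\langle\bar G,W'\rangle\le\|\bar GP^{-1/2}\|_F\|W'P^{1/2}\|_F\le\frac\eta2\langle\bar G,\bar GP^{-1}\rangle+\frac{\operatorname{tr}P}{2\eta}.\tag{2.1}
$$
By convexity, $\mathcal L(\widehat W)-\mathcal L(W')\le\frac1N\sum_t\langle G_t,W_t-W'\rangle\le\frac\eta2+\frac{\Phi_T}{2\eta}=\sqrt{\Phi_T}$. ∎

The lower bounds come from the optimality conditions of (1.1) and (1.2). For an integer $N\ge2$, call a pair of positive semidefinite $k\times k$ matrices $(Y,C)$ *$N$-balanced* if
$$
C-(N-1)Y\perp\mathcal D\qquad\text{and}\qquad\operatorname{tr}C\le\lambda_1 .
$$
Since $I\in\mathcal D$, such a pair satisfies $\operatorname{tr}(Y+C)\le2\lambda_1$. We write $\zeta:=\operatorname{tr}Y^{1/2}$.

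**Lemma 2.4 (Dual certificates).** For every $N\ge2$ there exist:

1. an $N$-balanced pair with $\langle Y+C,B^{-1}\rangle=1$ and $\zeta^2=\Phi_{N-1}$;
2. an $N$-balanced pair with $\langle C,B^{-1}\rangle=1$ and $\zeta^2=\Gamma/(N-1)$.

*Proof.* For $\theta\in\{1,0\}$, minimize $\operatorname{tr}(\theta B^{-1}+(N-1)D)^{-1}$ over $D\in\mathcal D$ with $D\preceq B^{-1}$ and $\theta B^{-1}+(N-1)D\succ0$. The optimal value $\phi$ is $\Phi_{N-1}$ if $\theta=1$ and $\Gamma/(N-1)$ if $\theta=0$.

Let $D$ be a minimizer and $P=(\theta B^{-1}+(N-1)D)^{-1}$. The problem is convex and $I/(2\lambda_1)$ is strictly feasible. Hence there is a multiplier $\Lambda\succeq0$ with
$$\Lambda-(N-1)P^2\perp\mathcal D\qquad\text{and}\qquad\langle\Lambda,B^{-1}-D\rangle=0.$$
It follows that
$$\langle\Lambda,B^{-1}\rangle=\langle\Lambda,D\rangle=(N-1)\langle P^2,D\rangle=\phi-\theta\langle P^2,B^{-1}\rangle .$$
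Set $Y=P^2/\phi$ and $C=\Lambda/\phi$. Then $\langle\theta Y+C,B^{-1}\rangle=1$ and $\zeta=\sqrt\phi$. Finally, $\operatorname{tr}C\le\lambda_1\langle C,B^{-1}\rangle\le\lambda_1$. ∎

## 3 Gradients that look independent to every unit

Fix an $N$-balanced pair. Let $Z,\Xi_1,\dots,\Xi_N\in\mathbb R^{m\times k}$ be independent matrices with iid centered Gaussian rows. The rows of $Z$ have covariance $Y/m$, and those of each $\Xi_s$ have covariance $\frac N{N-1}C/m$. With $\bar\Xi=\frac1N\sum_s\Xi_s$, define
$$
G_s:=Z+\Xi_s-\bar\Xi,\qquad s=1,\dots,N.\tag{3.1}
$$
From now on $G_s$ denotes these matrices. A row of $G_s$ has covariance $(Y+C)/m$. For $s\ne s'$, corresponding rows of $G_s$ and $G_{s'}$ have cross-covariance $(Y-\frac1{N-1}C)/m$. This matrix is orthogonal to $\mathcal D$, so its compression to each $E_a$ vanishes. Consequently,
$$
\text{for each unit }a,\text{ the matrices }G_1\Pi_a,\dots,G_N\Pi_a\text{ are independent.}\tag{3.2}
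$$
In words, a unit that has seen some of the gradients knows nothing about its own part of the others. Nevertheless, all the gradients share the descent direction $-\mathrm{polar}(Z)$. Define
$$\Delta:=-\min_{\|W\|_{\rm op}\le1}\ \max_s\,\langle G_s,W\rangle .$$

**Lemma 3.1 (A common descent direction).** For every event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le p$,
$$
\mathbb E[\mathbf 1_{\mathcal E}\Delta]\ge\Big(\sqrt{\tfrac m{m+k+1}}-\sqrt p\Big)\zeta-\sqrt{\tfrac{2\lambda_1\log N}m}.
$$

*Proof.* Testing with $W=-\mathrm{polar}(Z)$ gives $\Delta\ge\|Z\|_*-M$, where $M=\max_s\langle\Xi_s-\bar\Xi,W\rangle\ge0$. Given $Z$, each term in this maximum is a centered Gaussian of variance $\operatorname{tr}(WCW^\top)/m\le\lambda_1/m$. Thus $\mathbb EM\le\sqrt{2\lambda_1\log N/m}$.

Write $Z=m^{-1/2}\Omega Y^{1/2}$ with $\Omega$ standard Gaussian, and let $|\Omega|=(\Omega^\top\Omega)^{1/2}$. We have $\mathbb E\operatorname{tr}|\Omega|^2=mk$ and $\mathbb E\operatorname{tr}|\Omega|^4=mk(m+k+1)$. Hölder's inequality then yields $\mathbb E\operatorname{tr}|\Omega|\ge mk/\sqrt{m+k+1}$. By rotation invariance $\mathbb E|\Omega|$ is a multiple of $I$, so
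$$
\mathbb E\|Z\|_*\ge\mathbb E\langle\mathrm{polar}(\Omega),Z\rangle=m^{-1/2}\operatorname{tr}\big(\mathbb E|\Omega|\,Y^{1/2}\big)\ge\sqrt{\tfrac m{m+k+1}}\,\zeta .
$$
Moreover, $\|Z\|_*\le m^{-1/2}\|\Omega Y^{1/4}\|_F\|Y^{1/4}\|_F$, so $\mathbb E\|Z\|_*^2\le\zeta^2$. By Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\mathcal E^c}\|Z\|_*]\le\sqrt p\,\zeta$. Combining the three estimates completes the proof. ∎

If the gradients arrived in a fixed order and nothing were broadcast, (3.2) would make the output uncorrelated with every unseen gradient. The next lemma bounds what adaptivity and communication can add.

**Lemma 3.2 (Unseen gradients cannot be predicted).** Run a local method of radius $\rho$ against an oracle whose answers are linear combinations of $G_1,\dots,G_N$. Let $\Theta$ be a random variable with at most $e^H$ values that determines:

- the coefficients of all answers;
- all broadcasts;
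- a set $\mathcal U\subset[N]$ of indices whose coefficients vanish in every answer.

Let $\mathcal E$ be an event on which $|\mathcal U|\ge u\ge1$, and put $X=\frac1{|\mathcal U|}\sum_{s\in\mathcal U}G_s$. Then
$$
\big|\mathbb E[\mathbf 1_{\mathcal E}\langle X,\widehat W\rangle]\big|\le2\rho\sqrt{\frac{\nu\lambda_1(H+1)}{mu}} .
$$

*Proof.* We use one standard fact. If $g$ is a centered Gaussian vector with covariance at most $\sigma^2I$, and $\mathcal A$ is an event of probability $p>0$, then
$$\|\mathbb E[g\mid\mathcal A]\|_2\le\sigma\sqrt{2\log(1/p)}.\tag{3.3}$$
Indeed, for a unit vector $w$, Jensen's inequality gives $\exp(x\,\mathbb E[\langle w,g\rangle\mid\mathcal A])\le e^{x^2\sigma^2/2}/p$, and we optimize over $x>0$.

Fix the seed. Let $\mathcal A_\theta$ be the event that $\mathcal E$ holds, $\Theta=\theta$, and the output is not replaced by zero. Put $p_\theta=\mathbb P(\mathcal A_\theta)$.

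Fix $\theta$ with $p_\theta>0$ and a unit $a$. The value $\theta$ specifies a deterministic set $\mathcal U_\theta$. Let $X_\theta$ be the corresponding average, and let $\mathcal V=(G_s\Pi_a)_{s\notin\mathcal U_\theta}$. On $\mathcal A_\theta$ we have $\widehat W_a=\psi(\mathcal V)$ for a fixed function $\psi$. By (3.2), $X_\theta\Pi_a$ is independent of $\mathcal V$. It is a centered Gaussian with covariance at most $\sigma_a^2I$, where $\sigma_a^2=\operatorname{tr}(\Pi_a(Y+C))/(mu)$.

Let $q=\mathbb P(\mathcal A_\theta\mid\mathcal V)$. Applying (3.3) conditionally on $\mathcal V$ gives
$$
\begin{aligned}
\big|\mathbb E[\mathbf 1_{\mathcal A_\theta}\langle X_\theta\Pi_a,\widehat W_a\rangle]\big|
&\le\sigma_a\,\mathbb E\Big[q\sqrt{2\log(1/q)}\,\|\psi(\mathcal V)\|_F\Big]\\
&\le\sigma_a\sqrt{2p_\theta\log(1/p_\theta)}\ \sqrt{\mathbb E[\mathbf 1_{\mathcal A_\theta}\|\widehat W_a\|_F^2]}.
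\end{aligned}
$$
The second line uses Cauchy–Schwarz and the concavity of $q\log(1/q)$. Now sum over $a$ and $\theta$, and apply Cauchy–Schwarz again. The claim follows from
$$
\sum_a\sigma_a^2\le\frac{2\nu\lambda_1}{mu},\qquad\sum_\theta p_\theta\log\frac1{p_\theta}\le\log(e^H+1)\le H+1,\qquad\sum_{a,\theta}\mathbb E[\mathbf 1_{\mathcal A_\theta}\|\widehat W_a\|_F^2]\le\rho^2 .\qquad∎
$$

## 4 The minimax error for Lipschitz losses

Consider the convex loss
$$
\mathcal L(W)=\max_s\,\langle G_s,W\rangle=\max_s\,\langle G_sB^{-1}A,\,WA\rangle,\tag{4.1}
$$
with the oracle that returns $G_s$ for the first maximizing index $s$. The corresponding $f$ has Lipschitz constant at most $\max_s\|G_sB^{-1/2}\|_F$.

**Proposition 4.1 (Finite-width lower bound).** Let $(Y,C)$ be $N$-balanced with $N>T$, and let $\mathbb P(\mathcal E^c)\le p$. On the loss (4.1), every local method of radius $\rho$ satisfies
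$$
\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{err}(\widehat W)]\ge\Big(\sqrt{\tfrac m{m+k+1}}-\sqrt p\Big)\zeta-\sqrt{\tfrac{2\lambda_1\log N}m}-2\rho\sqrt{\frac{\nu\lambda_1\,(T\log N+Tb+1)}{m(N-T)}}.
$$

*Proof.* Let $\Theta$ record the returned indices and the broadcasts. It has at most $(N2^b)^T$ values. Let $\mathcal U$ be the set of indices never returned, so that $|\mathcal U|\ge N-T$. A maximum dominates an average, and hence $\mathrm{err}(\widehat W)\ge\langle X,\widehat W\rangle+\Delta$. Apply Lemmas 3.1 and 3.2. ∎

We can now prove the main result.

**Theorem 4.2 (Exact minimax error).** Fix $A$, $T$ and a layout. Let $m\to\infty$, and let $\rho$ and $b$ depend on $m$ so that $\rho\to\infty$ and $\rho^2(b+1)=o(m)$. Then the infimum over local methods of the risk on convex $1$-Lipschitz $f$ converges to $\sqrt{\Phi_T}$. The same holds for gradient-span methods, with $\mathcal D=\mathbb RI$.

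*Proof.* **Upper bound.** Write $D=\sum_a\Pi_aD_a\Pi_a$ in Proposition 2.3. Each unit can compute its own summand of every iterate, so the method is local. For $\mathcal D=\mathbb RI$ it is a span method. All subgradients have Frobenius norm at most $\sqrt{\lambda_1}$, so the proposals are bounded independently of $m$. The radius constraint is therefore eventually inactive.

**Lower bound for local methods.** Fix $\delta\in(0,1)$ and let $N=T+1$. Multiply the pair from Lemma 2.4(1) by $(1-\delta)^2$. It remains balanced, and $\zeta=(1-\delta)\sqrt{\Phi_T}$. By the law of large numbers, $\|G_sB^{-1/2}\|_F\to1-\delta$ in probability. Hence the event $\mathcal E$ that $f$ is $1$-Lipschitz has probability tending to one.

The risk of any method is at least $\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{err}(\widehat W)]$. By Proposition 4.1 this is at least $(1-\delta)\sqrt{\Phi_T}-o(1)$, uniformly over methods. Let $\delta\to0$.

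**Lower bound for span methods.** Use the same construction with $\mathcal D=\mathbb RI$. The Gram matrix $(\langle G_s,G_{s'}\rangle)_{s,s'}$ has mean $\operatorname{tr}(Y+C)\,I\succ0$, and its entries have variance $O(1/m)$. Put $\epsilon=(\rho\sqrt m)^{-1/2}$, so that $\epsilon\sqrt m\to\infty$ and $\epsilon\rho\to0$. Add to $\mathcal E$ the condition that the Gram matrix is within $\epsilon$ of its mean in operator norm. We still have $\mathbb P(\mathcal E)\to1$.

Some index $s^*$ is never returned, so $\widehat W=\sum_{s\ne s^*}\alpha_sG_s$. On $\mathcal E$ we have $\|\alpha\|_2=O(\rho)$, and thus $|\langle G_{s^*},\widehat W\rangle|=O(\epsilon\rho)$. Hence $\mathrm{err}(\widehat W)\ge\Delta-o(1)$ on $\mathcal E$, and Lemma 3.1 completes the proof. ∎

The objective in (1.1) is decreasing in $D$. The first and last rows of the table follow by taking $D=I/\lambda_1$ and $D=B^{-1}$. For the columnwise layout the optimal method is entrywise, so entrywise and columnwise methods have the same limiting minimax error.

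The formula is additive over layers. It therefore also describes recipes that use Adam on some layers and a matrix method on others.

**Corollary 4.3 (Several layers).** Consider losses $f(W_1A_0,\dots,W_LA_{L-1})$ with $f$ jointly convex and $1$-Lipschitz. Suppose each $W_\ell$ has $m$ rows and its own layout, and compare with the best point satisfying $\max_\ell\|W_\ell\|_{\rm op}\le1$. In the limit of Theorem 4.2, the squared minimax error is the sum over layers of the values $\Phi_T$.

*Proof.* Take $W=[W_1,\dots,W_L]$ and let $A$ be block diagonal. Program (1.1) splits over the layers. The comparison set contains $\{\|W\|_{\rm op}\le1\}$, so the lower bound persists. The upper bound uses the comparison set only through the inequality $\|W'P^{1/2}\|_F^2\le\operatorname{tr}P$ in (2.1). This still holds because $P$ is block diagonal. ∎

## 5 Smooth losses

We now take $f$ convex with $1$-Lipschitz gradient. A smooth gradient depends continuously on the query, so in exact arithmetic the units could pass unlimited information through the digits of one real number. We therefore allow an oracle with *tolerance* $\omega\in(0,1]$, whose answers lie within $\omega\lambda_1$ of $\nabla\mathcal L(W)$ in Frobenius norm. The tolerance enters only logarithmically.

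**Theorem 5.1 (Smooth minimax rate).** There is a numerical constant $c>0$ such that the following hold for every $A$, $T$ and layout.

1. With exact gradients, a local method attains error at most $2\Gamma/(T+1)^2$.
2. Suppose that $\rho\ge1$, $m\ge\max\{k,64T\}$, and
$$
c\,m\ \ge\ \nu\rho^2\,\frac{\lambda_1}\Gamma\,T\big(b+T\log(2k/\omega)\big).\tag{5.1}
$$
Then every local method of radius $\rho$ has risk at least $c\,\Gamma/T^2$ against oracles with tolerance $\omega$. This holds already for losses satisfying $\|\nabla\mathcal L\|_F\le\sqrt k\,\lambda_1$ everywhere.

On losses with this gradient bound, the method in part 1 has a radius independent of $m$, and its error changes by $o(1)$ as $\omega\to0$. The two parts therefore match.

*Proof.* For part 1, let $D$ solve (1.2). In the norm $\|WD^{-1/2}\|_F$, the loss is $1$-smooth with gradient $\nabla\mathcal L(W)D$, and every comparison point has squared norm at most $\Gamma$. The accelerated gradient method in this norm is local. Its standard guarantee against an arbitrary comparison point [25] gives the bound. We prove part 2 in four steps.

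**The loss.** Let $N=64T$ and take the pair from Lemma 2.4(2), so that $\zeta^2=\Gamma/(N-1)\le k\lambda_1$. Put $\tau=\zeta/(36N)$ and $\gamma=\tau/18$. Let $\beta_1,\dots,\beta_N$ be exponential with mean $N\tau$, independent of each other and of (3.1). Define
$$
\mathcal L(W)=\gamma F(y),\qquad y_s=\langle G_s,W\rangle-\beta_s,\qquad F(y)=\max_\pi\Big\{\langle\pi,y\rangle-\frac\tau2\|\pi\|_2^2\Big\},
$$
where $\pi$ ranges over probability vectors. The maximizer is $\pi_s=(y_s-\vartheta)_+/\tau$, where the threshold $\vartheta$ solves $\sum_s(y_s-\vartheta)_+=\tau$. In particular, $\vartheta\ge\max_sy_s-\tau$. Call $s$ *active* if $\pi_s>0$.

The gradient is $\gamma\sum_s\pi_sG_s$. The oracle returns this sum with each $\pi_s$ rounded down to a multiple of $1/J$, where $J=\lceil\sqrt k/\omega\rceil$.

**Validity.** We have $F(y+x\mathbf 1)=F(y)+x$, and $\nabla F$ is $1/\tau$-Lipschitz. Writing the loss in terms of $WA$ as in (4.1), we see that $\nabla f$ has Lipschitz constant at most $\gamma\|\mathcal M\|_{\rm op}^2/\tau$. Here $\mathcal M$ has the $N$ rows $\operatorname{vec}(\Xi_sB^{-1}A)$.

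These rows are iid Gaussian. Their covariance has trace at most $2$ and operator norm at most $2/m$. Gordon's bound [26, Proposition 10.1] gives $\mathbb E\|\mathcal M\|_{\rm op}\le\sqrt2+\sqrt{2N/m}\le2\sqrt2$. By Gaussian concentration, $\|\mathcal M\|_{\rm op}^2\le18$ except with probability $e^{-m/2}$. In that case $f$ is $1$-smooth.

Next, $\mathbb E\|G_s\|_F\le\sqrt{2\lambda_1}$ and $\gamma=\zeta/(648N)$. By Markov's inequality,
$$\gamma\sum_s\|G_s\|_F\le\zeta\sqrt{\lambda_1}\le\sqrt k\,\lambda_1$$
except with probability $\sqrt2/648$. This gives both the gradient bound and the tolerance $\omega$.

**Each query activates few new indices.** Condition on the matrices $G_s$ and the seed. Let $\mathcal R_t$ be the set of indices active at one of the first $t$ queries. We claim that $\mathbb E|\mathcal R_T|\le2T$.

For a nonempty $\mathcal S\subset[N]$, consider the run in which the pieces outside $\mathcal S$ are deleted. Its queries $W_i'$ and thresholds $\vartheta_i'$ depend only on $(\beta_s)_{s\in\mathcal S}$. By induction on the round, $\mathcal R_t=\mathcal S$ holds exactly when this run activates all of $\mathcal S$ within $t$ rounds and
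$$\beta_s\ge\max_{i\le t}\big(\langle G_s,W_i'\rangle-\vartheta_i'\big)\qquad\text{for all }s\notin\mathcal S .$$
In that case the two runs also make the same query in round $t+1$.

The exponential law is memoryless. Hence, given $\mathcal R_t$ and its offsets, the values $y_s$ with $s\notin\mathcal R_t$ at the next query are independent, with densities at most $1/(N\tau)$. This also holds for $t=0$. A newly active index either has the largest of these values, or lies within $\tau$ below the largest of the others. For each $s$, the second case has probability at most $1/N$. Thus each round adds at most two indices in expectation, which proves the claim.

**Conclusion.** Let $\mathcal U=[N]\setminus\mathcal R_T$. Let $\mathcal E$ be the event that both validity conditions hold and $|\mathcal U|\ge N/2$. Then
$$\mathbb P(\mathcal E^c)\le e^{-32}+\tfrac{\sqrt2}{648}+\tfrac1{16}\le\tfrac19 .$$
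Since $\mathcal L(W)\le\gamma\max_s\langle G_s,W\rangle$, the minimum of $\mathcal L$ over the unit ball is at most $-\gamma\Delta$. Taking $\pi$ uniform on $\mathcal U$ in the definition of $F$ shows that, on $\mathcal E$,
$$
\mathrm{err}(\widehat W)\ge\gamma\Big(\Delta+\langle X,\widehat W\rangle-\frac2N\sum_s\beta_s-\frac\tau2\Big).
$$
Let $\Theta$ record the rounded coefficients, the broadcasts and $\mathcal U$. We may take $H=TN\log(J+1)+Tb+N$. Since $\sqrt{m/(m+k+1)}\ge0.7$, Lemmas 3.1 and 3.2 give
$$
\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{err}(\widehat W)]\ge\gamma\Big(\frac\zeta3-\sqrt{\tfrac{2\lambda_1\log N}m}-2\rho\sqrt{\tfrac{2\nu\lambda_1(H+1)}{mN}}-3N\tau\Big).
$$
The last term equals $\zeta/12$. For small enough $c$, condition (5.1) makes each of the two middle terms at most $\zeta/12$. The risk is therefore at least $\gamma\zeta/12\ge\Gamma/(7776N^2)$. ∎

## 6 The slowdown for common activation matrices

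We first treat columnwise and input-sharded methods. For these layouts $\mathcal D$ is closed under inversion, so $\Gamma=\min\{\operatorname{tr}M:M\in\mathcal D,\ M\succeq B\}$. Let $v$ be a top unit eigenvector of $B$.

**Proposition 6.1 (The coactivation number).**

1. $\mathrm{co}(A)=1$ if and only if $B$ is diagonal. In that case $\Phi_T=\operatorname{tr}B/(T+1)$ for all $T$.
2. If $A$ is entrywise nonnegative, then $\mathrm{co}(A)=\sum_t\|a_t\|_1^2\big/\sum_t\|a_t\|_2^2$.
3. In general, $\|v\|_1^2/\mathrm{st}(A)\le\mathrm{co}(A)\le k/\mathrm{st}(A)$.
4. For $S$ input shards, let $v_1,\dots,v_S$ be the blocks of $v$. The slowdown lies between $(\sum_a\|v_a\|_2)^2/\mathrm{st}(A)$ and $S$.

*Proof.* For part 1, a matrix $M\succeq B$ with $\operatorname{tr}M=\operatorname{tr}B$ equals $B$. If $B$ is diagonal, then $D=B^{-1}$ is feasible in (1.1).

For part 2, every diagonal $M\succeq B$ satisfies $\operatorname{tr}M=\mathbf 1^\top M\mathbf 1\ge\mathbf 1^\top B\mathbf 1=\sum_t\|a_t\|_1^2$. Equality holds for $M=\operatorname{Diag}(B\mathbf 1)$. This choice is feasible because $M-B$ is the Laplacian of a graph with nonnegative weights.

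For the lower bounds in parts 3 and 4, let $x$ have blocks $v_a/\|v_a\|_2$, with zero blocks left at zero. Every block diagonal $M\succeq B$ satisfies $\operatorname{tr}M\ge x^\top Mx\ge\lambda_1(\sum_a\|v_a\|_2)^2$. The upper bounds follow from $B\preceq\lambda_1I$ and $B\preceq S\sum_a\Pi_aB\Pi_a$. ∎

For Gaussian token embeddings, $v$ is uniform on the sphere, so $\|v\|_1^2\approx2k/\pi$. The bound $\mathrm{st}(A)\lesssim1/p_{\max}$ of [6, Section 2.3] then gives $\mathrm{co}(A)\gtrsim k\,p_{\max}$, where $p_{\max}$ is the largest token frequency. For general $A$, semidefinite duality and Nesterov's theorem [17] show that $\mathrm{co}(A)$ is within a factor $\pi/2$ of $\max_{x\in\{\pm1\}^k}\|A^\top x\|_2^2/\|A\|_F^2$.

We next ask whether a low-rank correction can replace a matrix method.

**Proposition 6.2 (Low-rank corrections).** Consider the layout $E_j=\operatorname{span}(e_j)+V$ with $\dim V=r\ge1$.

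1. If $r<k$ and $V$ is spanned by the top $r$ eigenvectors of $B$, then $\Gamma\le\operatorname{tr}B+k\lambda_{r+1}$.
2. Let $16r\le q\le k$. Suppose the projector onto the top $q$ eigenvectors has all diagonal entries at least $q/(2k)$. Then $\Gamma\ge k\lambda_q/20$ for every $V$.

*Proof.* For part 1, take $D$ equal to $B^{-1}$ on $V$ and to $\lambda_{r+1}^{-1}I$ on $V^\perp$.

For part 2, let $D$ be feasible in (1.2). For $x\perp V$, the vector $\Pi_jx$ is $x_j$ times a fixed vector. Hence there are numbers $d_j$ with $x^\top Dx=\sum_jd_jx_j^2$ on $V^\perp$. Since $D\succ0$, the set $S_0=\{j:d_j\le0\}$ has at most $r$ elements.

Let $S_1=\{j:d_j>8/\lambda_q\}$, and suppose $|S_1|\ge k/2$. Within the top $q$-dimensional eigenspace, consider the vectors that are orthogonal to $V$ and vanish on $S_0$. They form a subspace of codimension at most $2r$. The diagonal entries of its projector, summed over $S_1$, total at least $q/4-2r\ge q/8$. It therefore contains a unit vector $x$ with $\sum_{j\in S_1}x_j^2\ge1/8$. Then $x^\top Dx>1/\lambda_q\ge x^\top B^{-1}x$, a contradiction.

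Thus $|S_1|<k/2$. The vectors orthogonal to $V$ that vanish on $S_1$ form a subspace of dimension at least $k/2-r\ge7k/16$. On it, $x^\top Dx\le8\|x\|_2^2/\lambda_q$. So $D$ has at least $7k/16$ eigenvalues that are at most $8/\lambda_q$, and $\operatorname{tr}D^{-1}\ge7k\lambda_q/128\ge k\lambda_q/20$. ∎

For Haar-distributed eigenvectors, the hypothesis of part 2 holds with high probability once $q$ exceeds a large multiple of $\log k$. With $\lambda_j=1/j$, the slowdown is then at least of order $k/((r+\log k)\log k)$.

## 7 Square layers in the spiked model

We finish with a direct comparison to SpecGD that allows $m=k$.

**Assumption 1 (Delocalized spike).** For some $K\ge1$, we have $\lambda_1=1$, $\lambda_k\ge1/(Kk)$ and $\|v\|_1^2\ge k/K$.

After rescaling, the ReLU random features of [6, Section 6.1.1] satisfy this assumption with constant $K$ and probability tending to one. Indeed, their Gram matrix is a well-conditioned bulk plus a mean spike of size $\asymp k$, and the normalized mean is within $o(1)$ of $\mathbf 1/\sqrt k$. They also have $\mathrm{st}(A)=O(1)$.

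**Theorem 7.1 (A nearly linear separation).** For each $K$ there are $c,k_0>0$ with the following property. Suppose Assumption 1 holds and $m\ge k\ge k_0$. Then there is a family of losses $f(WA)$, with $f$ convex and $1$-Lipschitz and with specified subgradient oracles, such that:

1. On every member and for every $T$, the SpecGD iteration that starts at $W_0=0$ and subtracts $\frac1T$ times the polar factor of the subgradient satisfies
$$\|W_T\|_{\rm op}\le1\qquad\text{and}\qquad\mathrm{err}(W_T)\le T^{-1/2}+8k^{-1/4}.$$
2. For $R\ge1$, every columnwise method of radius $R\sqrt k$ has risk at least $1/(10K)$ on the family whenever
$$T\le c\,\min\Big\{k,\ \frac m{R^2(b+\log k)}\Big\}.$$

*Proof.* Let $N=\lceil Kk\rceil+1$, and set
$$C=\tfrac14vv^\top,\qquad Y=\frac{\operatorname{Diag}(v)^2}{4(N-1)}.$$
This pair is $N$-balanced for diagonal $\mathcal D$, and $\zeta=\|v\|_1/(2\sqrt{N-1})\ge1/(3K)$. The matrices (3.1) take the form $G_s=Z+u_sv^\top$ with $\sum_su_s=0$. Put $z=k^{-1/2}$. Then
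$$\mathbb E\|G_sB^{-1/2}\|_F^2\le\tfrac12,\qquad\mathbb E\|u_s\|_2^2=\tfrac14,\qquad\mathbb E\|Z\|_F^2\le\tfrac14z^2 .$$
Let $\mathcal E$ be the event that $\|Z\|_F\le z$ and that, for all $s$, $\|G_sB^{-1/2}\|_F\le1$ and $\frac14\le\|u_s\|_2\le1$. Gaussian concentration gives $\mathbb P(\mathcal E^c)\le4Ne^{-c'm}$ for a numerical $c'>0$. The family consists of the losses (4.1) that arise on $\mathcal E$.

**Columnwise methods.** Apply Proposition 4.1 with $\nu=\lambda_1=1$. For large $k_0$, its first two terms together are at least $1/(5K)$. If $c\le\frac12$, then $N-T\ge k/2$, so the last term is at most $2R\sqrt{2(T\log N+Tb+1)/m}$. This is at most $1/(10K)$ when $c$ is small.

**SpecGD.** Let $G=Z+uv^\top$ be a returned subgradient. Write $\hat u=u/\|u\|_2$ and $Q=\mathrm{polar}(G)$. Discarding off-diagonal blocks does not increase the nuclear norm, so
$$
\langle Q,G\rangle=\|G\|_*\ge|\hat u^\top Gv|+\|(I-\hat u\hat u^\top)Z(I-vv^\top)\|_*\ge\|u\|_2+\|Z\|_*-3z .
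$$
On the other hand, $u^\top Qv\le\|u\|_2$ and $\langle Q,Z\rangle\le\|Z\|_*$. Each of these two inequalities is therefore tight to within $3z$. Since $\|u\|_2\ge\frac14$, we obtain
$$
\langle Q,Z\rangle\ge\|Z\|_*-3z\qquad\text{and}\qquad\|Qv-\hat u\|_2^2\le2-2\hat u^\top Qv\le24z .
$$
Averaging the first estimate over the $T$ steps gives $\langle Z,W_T\rangle\le-\|Z\|_*+3z$.

Let $h_t=W_tv$. The vector $u$ returned at $W_t$ maximizes $\langle u_s,h_t\rangle$, and the $u_s$ sum to zero. Hence $\langle\hat u,h_t\rangle\ge0$, and
$$\|h_{t+1}\|_2\le\sqrt{\|h_t\|_2^2+T^{-2}}+\sqrt{24z}/T .$$
By induction, $\|h_t\|_2\le(\sqrt t+t\sqrt{24z})/T$. Consequently,
$$
\mathcal L(W_T)=\langle Z,W_T\rangle+\max_s\,\langle u_s,h_T\rangle\le-\|Z\|_*+T^{-1/2}+3z+\sqrt{24z}.
$$
On the unit ball, $\mathcal L(W)\ge\langle Z,W\rangle\ge-\|Z\|_*$. Since $3z+\sqrt{24z}\le8k^{-1/4}$, the error bound follows. Finally, $-W_T$ is an average of polar factors, so $\|W_T\|_{\rm op}\le1$. ∎

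The horizon in part 2 is optimal up to the logarithm, since Euclidean subgradient descent attains error $\sqrt{k/(T+1)}$ by Proposition 2.3 and Lemma 2.2.

The smooth analogue follows from Theorem 5.1. Under Assumption 1, Proposition 6.1 gives $\Gamma\ge k/K$. Take $m=k$, $\rho=O(\sqrt k)$, $b=O(1)$ and $\omega=k^{-O(1)}$. Then every columnwise method needs $\Omega(\sqrt{k/\log k})$ steps to reach a small constant error. In contrast, SpecGD with decoupled weight decay is the Frank–Wolfe method on the operator-norm ball [18, 20]. With exact gradients it attains error $8\,\mathrm{st}(A)/(T+2)$ on every $1$-smooth convex $f$ [10].
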